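# SHARP RATES OF KERNEL LOGISTIC REGRESSION FOR COMPLEX CLASSIFICATION SCENARIOS, UNIFORMLY OVER CLASS PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long-tailed learning, label shift adaptation and transfer learning require conditional class probabilities (CCPs) under a class prior other than that of the training data. For kernel logistic regression (KLR), Wen, Betken and Hang bounded the excess cross-entropy (CE) risk in these tasks by $n^{-\theta+\xi}$, with an arbitrary $\xi>0$ and a constant that depends on the prior and on the number $M$ of classes. We remove the factor $n^\xi$ and make this dependence explicit. A cascade of convex, untruncated KLRs has expected balanced excess risk of order at most $M^{-1}\sum_m (np(m))^{-\theta}$ for every $M$ and every prior $p$, apart from a logarithm at one critical parameter value, which we prove necessary. The bound is minimax optimal up to constants for bounded $M$ and for Zipf, exponential and step priors, and up to a factor $1+\log M$ in general.

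## 1 INTRODUCTION

In a long-tailed data set there are many classes, and their sizes differ by orders of magnitude. A guarantee for such data should show how the error depends on the individual class sizes.

Wen et al. (2025) fit one truncated Gaussian KLR to the training data and reweight its output. Suppose that the CCPs are $\alpha$-Hölder with $\alpha\le1$ and obey a small value bound (SVB) with exponent $\beta$. Their Theorem 3.2 bounds the balanced excess CE risk by $Cn^{-\theta+\xi}$ with probability $1-2/n$, where

$$\theta:=\frac{(1+\beta\wedge1)\alpha}{(1+\beta\wedge1)\alpha+d}.$$

Their lower bound is $n^{-\theta}$, and they give analogues for label shift and transfer learning. The constant $C$ depends on $M$ and on the prior in an unspecified way, so the result does not describe a tail that grows longer or thinner.

For standard classification, Bos & Schmidt-Hieber (2022) introduced the SVB and obtained the exponent $\theta$ for neural networks, up to logarithms. Zhang et al. (2024) treat binary labels, and Bilodeau et al. (2023) characterize minimax rates up to logarithms through entropy. Lei et al. (2026) study binary Gaussian KLR with smooth log-odds. Their bounds contain logarithms and have a slower exponent without clipping. For imbalanced data, Hang et al. (2022) and Chatterji et al. (2023) give minimax rates for the classification loss in terms of the smallest class. The latter show that undersampling is optimal for two classes. Xia & Klusowski (2026) analyze binary rebalancing for bounded losses.

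This paper splits the imbalanced problem into $\lfloor\log_2M\rfloor$ balanced ones, each with its own resolution. Grouping classes by frequency with an "others" label is an existing practical device (Li et al., 2020), and our factorization is the classical continuation-ratio model. We show that a dyadic version loses only a constant factor. The contributions are as follows.

*(i)* We prove an oracle inequality for untruncated KLR that contains no logarithm and no exponential constant.

*(ii)* We obtain an upper bound for long-tailed learning that is free of $n^\xi$ and explicit in $M$, the Hölder radius and every class size.

*(iii)* We prove corresponding lower bounds for all $\alpha>0$. For a fixed prior, the minimax expected risk has exact order $n^{-\theta}$ if $\beta\neq1$, and $n^{-\theta}(\log n)^{1-\theta}$ if $\beta=1$.

*(iv)* We extend the upper bound to the other two scenarios, without logarithms in the target and auxiliary sample sizes.

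## 2 COMPLEX CLASSIFICATION SCENARIOS

**Notations.** Constants in $\lesssim,\gtrsim,\asymp$ depend only on $\alpha,\beta,c_\beta,d$ unless stated otherwise. For $u\ge0$ and $v>0$, put $\mathrm{kl}(u,v):=u\log(u/v)-u+v$. Then

$$(\sqrt u-\sqrt v)^2\le \mathrm{kl}(u,v)\le (u-v)^2/v.\tag{1}$$

**Standard Classification Scenario.** Let $\mathcal X\subset[0,1]^d$. The excess CE risk of a CCP estimator under a distribution $P$ is $\mathcal E_P(\widehat p):=\int \mathrm{KL}(p(\cdot|x),\widehat p(\cdot|x))\,dP_X$. If $P(dx,\{j\})=u_j(x)\mu(dx)$ and $\widehat p(j|x)\propto v_j(x)>0$, then

$$\mathcal E_P(\widehat p)=\int\Big[\sum_j\mathrm{kl}(u_j,v_j)-\mathrm{kl}\Big(\sum_ju_j,\sum_jv_j\Big)\Big]d\mu\le\sum_j\int \mathrm{kl}(u_j,v_j)\,d\mu.\tag{2}$$

**Complex Classification Scenarios.** The sample $D_p$ consists of $n$ i.i.d. pairs with positive prior $p(1),\dots,p(M)$, $M\ge2$, and class-conditional laws $P_1,\dots,P_M$. Class $m$ occurs $n_m$ times. The test distribution $Q$ has the same class-conditional laws and prior $q$. Put

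$$\mu:=\frac1M\sum_mP_m,\qquad r_m:=\frac{dP_m}{d\mu},\qquad \eta_m:=\frac{r_m}M,$$

with versions satisfying $r_m\ge0$ and $\sum_mr_m=M$ on $\mathcal X$. Thus $\eta$ is the CCP of the *balanced distribution* $\bar P$, which has a uniform prior. Section 3 constructs an estimator $\widehat\eta$ of $\eta$.

### 2.1 LONG-TAILED LEARNING

Here $Q=\bar P$, and we predict with $\widehat\eta$.

### 2.2 DOMAIN ADAPTATION: LABEL SHIFT

Here $w_m:=Mq(m)$ is unknown and lies in $[1/B,B]$. An independent sample $D_q^u$ of $n_q$ points from $Q_X$ is available. We fit $\widehat\eta$ on one half of $D_p$. The other half $D_p'$ has class counts $n'_m$. With $g_v:=\sum_mv_m\widehat\eta_m$, let $\widehat w$ minimize

$$\widehat C(v):=\sum_{(X_i,Y_i)\in D_p'}\frac{g_v(X_i)^2}{Mn'_{Y_i}}-\frac2{n_q}\sum_{X_i\in D_q^u}g_v(X_i)\tag{3}$$

over $[1/B,B]^M$. This is the least-squares density ratio criterion of Kanamori et al. (2009). We predict with $\widehat q(m|x)\propto\widehat w_m\widehat\eta_m(x)$.

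### 2.3 TRANSFER LEARNING: LABEL BIAS

Here $Q=\bar P$, but neither $D_p$ nor its class counts are available. The learner receives the pre-trained model $\widehat p(m|x)\propto n_m\widehat\eta_m(x)$ and an independent labeled sample $D_s$ with the same class-conditional laws.

## 3 MINIMAX CONVERGENCE RATES OF KERNEL LOGISTIC REGRESSION

Let $H$ be the RKHS of a kernel $K$ on $\mathbb R^d$ with $K(x,x)\le1$. Consider $J$ labels and offsets $b_j(x)>0$ with bounded logarithms. For $f\in H^J$, put $\|f\|^2:=\sum_j\|f_j\|_H^2$. The KLR estimator on a sample $D$ is $p_{f_D}$, where

$$p_f(j|x):=\frac{b_j(x)e^{f_j(x)}}{\sum_lb_l(x)e^{f_l(x)}},\qquad f_D:=\arg\min_{f\in H^J}\ \sum_{(X_i,Y_i)\in D}-\log p_f(Y_i|X_i)+24\|f\|^2.\tag{4}$$

This problem is strongly convex. For an integer $N\ge1$ we use

$$K_N(x,x'):=Z_N^{-1}\sum_{\nu\in\mathbb Z^d,\ |\nu|_\infty\le N}(1+|\nu|_\infty)^{-1/2}\cos(\pi\nu\cdot(x-x')),$$

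where $Z_N\lesssim N^{d-1/2}$ makes $K_N(x,x)=1$. We also treat the Gaussian kernel $G_N(x,x'):=\exp(-N^2|x-x'|^2)$.

**Assumption 3.1.** *For some $\alpha>0$, $L\ge1$, $\beta\ge0$ and $c_\beta>0$, the following hold for every $m$.*

*(i) [Hölder Smoothness] $r_m$ extends to a function on $[0,1]^d$ with $C^\alpha$ norm at most $L$.*

*(ii) [Small Value Bound] $\mu(r_m\le t)\le c_\beta t^\beta$ for $t\in(0,1]$.*

The $C^\alpha$ norm is the largest supremum norm of a derivative of order at most $\lceil\alpha\rceil-1$, plus the largest Hölder seminorm of a derivative of that order.

Assumption 3.1 does not involve the prior. For a fixed prior and $0<\alpha\le1$, it is equivalent to Assumption 3.1 of Wen et al. (2025), up to the values of the constants. Indeed, with $p_{\min}:=\min_mp(m)$, the vectors $\eta(x)$ and $p(\cdot|x)$ are Lipschitz functions of each other, and $p_{\min}\,p(m|x)\le\eta_m(x)\le p(m|x)/p_{\min}$. Moreover, $Mp_{\min}\mu\le P_X\le M\mu$.

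**The rate function.** Let $a(\epsilon):=\epsilon^{1+\beta\wedge1}$ if $\beta\ne1$, and $a(\epsilon):=\epsilon^2\log(e/\epsilon)$ if $\beta=1$. Define

$$\Psi(z):=\inf_{0<\epsilon\le1}\{a(\epsilon)+z\epsilon^{-d/\alpha}\}.$$

This function is increasing and concave, with $\Psi(z)\ge z$ and $\Psi(cz)\le c\Psi(z)$ for $c\ge1$. Let $\epsilon(z)\in(0,1]$ solve $a(\epsilon)\epsilon^{d/\alpha}=z\wedge1$. Since $a$ is increasing,

$$\Psi(z)\le a(\epsilon(z))+z\,\epsilon(z)^{-d/\alpha}\le2\Psi(z).\tag{5}$$

Hence, for $z\le1$, we have $\Psi(z)\asymp z^\theta$ if $\beta\ne1$, and $\Psi(z)\asymp z^\theta\log^{1-\theta}(e/z)$ if $\beta=1$. Finally, put

$$z_m:=\frac{L^{d/\alpha}}{np(m)},\qquad\widehat z_m:=\frac{L^{d/\alpha}}{n_m+1},\qquad\Phi_n:=\frac1M\sum_{m=1}^M\Psi(z_m).$$

**The cascade.** Relabel the classes so that $n_1\le\dots\le n_M$, and define $k^*$ by $2^{k^*+1}\le M<2^{k^*+2}$. Stage $k=0,\dots,k^*$ has three steps.

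1. Take the first $n_{2^k}$ points from each of the $M_k:=M-2^k+1$ classes $m\ge2^k$.
2. If $k<k^*$, merge the classes $m\ge2^{k+1}$ into one label $\star$ with offset $b_\star:=M_{k+1}$. Unmerged labels have offset $1$.
3. Compute the estimator $\widehat p_k$ in Eq. (4) with kernel $K_{N_k}$, where $\epsilon_k:=\epsilon(\widehat z_{2^k})$ and $N_k:=\lceil(L/\epsilon_k)^{1/\alpha}\rceil$.

If class $m$ is an unmerged label at stage $k$, set

$$\widehat\eta_m(x):=\widehat p_k(m|x)\prod_{l<k}\widehat p_l(\star|x).\tag{6}$$

### 3.1 LONG-TAILED LEARNING

**Theorem 3.2** (Upper Bound). *Let Assumption 3.1 hold, with $\alpha\le1$ in (i)–(iii). The following statements hold for every $n\ge1$, every $M\ge2$ and every prior.*

*(i) The cascade satisfies*

$$\mathbb E\big[\mathcal E_{\bar P}(\widehat\eta)\,\big|\,Y_1,\dots,Y_n\big]\lesssim\frac1M\sum_m\Psi(\widehat z_m)\qquad\text{and}\qquad\mathbb E\,\mathcal E_{\bar P}(\widehat\eta)\lesssim\Phi_n.$$

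*(ii) For odd $t\le n$, run the cascade on $t$ disjoint subsamples of size $\lfloor n/t\rfloor$ and normalize the coordinatewise median of the outputs. With probability at least $1-e^{-t/32}$, its excess risk is $\lesssim M^{-1}\sum_m\Psi(tz_m)$.*

*(iii) Parts (i) and (ii) hold for the Gaussian kernels $G_{N_k}$ if $z_m$ and $\widehat z_m$ are multiplied by $\log^{d\vee2}(enL)$, both in the tuning and in the bounds.*

*(iv) For $\alpha>1$, there is an estimator, which uses the prior and is not a KLR, with expected excess risk $\lesssim\Phi_n$.*

Under the assumptions of Wen et al. (2025), part (i) gives $n^{-\theta}$ for $\beta\neq1$ and $n^{-\theta}\log^{1-\theta}n$ for $\beta=1$. At confidence $1-1/n$, part (ii) costs a factor $\log^\theta n$. These bounds and their Gaussian versions are all $o(n^{-\theta+\xi})$ for every $\xi>0$.

For the lower bounds, order the classes so that $p(1)\le\dots\le p(M)$. Define

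$$\underline\Phi_n:=\begin{cases}\Phi_n,&\beta=0\text{ or }\beta>1,\\ \max_{m}\,(m/M)\Psi(z_m),&0<\beta\le1.\end{cases}$$

**Theorem 3.3** (Lower Bound). *Let $\mathcal X=[0,1]^d$, $\alpha>0$ and $c_\beta\ge4^\beta$. There is $L_0=L_0(\alpha,d)$ such that, for $L\ge L_0$ and every prior with $z_1\le1$,*

$$\inf_{\widehat q}\ \sup\ \mathbb E\,\mathcal E_{\bar P}(\widehat q)\gtrsim\underline\Phi_n\ge\frac{\Phi_n}{1+\log M}.$$

*The supremum is over all $P_1,\dots,P_M$ satisfying Assumption 3.1. The same bound holds for deterministic class sizes $n_m$ in place of $np(m)$.*

Thus $\Phi_n$ is the exact order of the minimax risk for every prior if $\beta=0$, if $\beta>1$, or if $M$ is bounded. For the following priors it is the exact order for all $\beta$ and $M$.

| Prior | Minimax risk |
|---|---|
| Zipf with a fixed exponent, or uniform | $\Psi(z_1)$ |
| Exponential, $p(m)\propto \varrho^{(m-1)/(M-1)}$ | $\Psi(z_1)/(M\wedge\log(e\varrho))$ |
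| Step, with $j$ rare classes | $(j/M)\Psi(z_1)+\Psi(z_M)$ |

In the first row, half of the classes have $p(m)\asymp p(1)$, with constants depending on the Zipf exponent. In the second row, sum $\Psi(z/c)\lesssim c^{-\theta/2}\Psi(z)$ for the upper bound, and take the last $m$ with $p(m)\le ep(1)$ for the lower bound. The third row follows from the definitions.

Two consequences may be compared with earlier work. First, any method that undersamples all classes to size $n_1\ge L^{d/\alpha}$ has worst-case risk $\gtrsim\Psi(L^{d/\alpha}/n_1)$. With a single very rare class, this exceeds the optimum by a factor of order $M$. Second, for a uniform prior, $\beta=0$ and CCPs of bounded Hölder norm, we have $L\asymp M$, and the minimax risk is $Mn^{-\alpha/(\alpha+d)}$ once $z_1\le1$. The network bound of Bos & Schmidt-Hieber (2022) has $M^{(\alpha+3d)/(\alpha+d)}$ in place of $M$, and additional logarithms.

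### 3.2 LABEL SHIFT ADAPTATION

We assume that, for some $\kappa>0$,

$$w\in[1/B,B]^M\qquad\text{and}\qquad\int\Big(\sum_mv_m\eta_m\Big)^2d\mu\ge\frac\kappa M|v|^2\quad\text{for all }v\in\mathbb R^M.\tag{7}$$

For a fixed problem, this means that the target prior is positive and the $P_m$ are linearly independent. Theorem 3.4 of Wen et al. (2025) states no such condition. Some identifiability condition is necessary, however, because $q$ cannot be learned when all $P_m$ coincide.

**Theorem 3.4** (Upper Bound). *Let Assumption 3.1 with $\alpha\le1$ and Eq. (7) hold, and let $n\ge2$. With a constant that also depends on $B$ and $\kappa$, the estimator of Section 2.2 satisfies*

$$\mathbb E\,\mathcal E_Q(\widehat q)\lesssim\Phi_n+M/n_q.$$

**Theorem 3.5** (Lower Bound). *Under the conditions of Theorem 3.3, let $B\ge2$, $\kappa\le1/100$, $n_q\ge M$ and $L\ge L_1M^{1+\alpha/d}$, for a suitable $L_1(\alpha,d)$. Then the minimax expected excess risk under Assumption 3.1 and Eq. (7) is $\gtrsim\underline\Phi_n'+M/n_q$. Here $\underline\Phi_n'$ is $\underline\Phi_n$ with $z_1$ replaced by $z_2$.*

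The two bounds match whenever $\underline\Phi_n\asymp\Phi_n$ and $p(1)\asymp p(2)$. In particular, they match for every fixed prior.

### 3.3 MITIGATING LABEL BIAS IN TRANSFER LEARNING

Let $s_{\min}$ be the smallest class count in $D_s$. Let $\widehat q$ be the estimator in Eq. (4) on $s_{\min}$ points from each class, with offsets $b_m=\widehat p(m|\cdot)$ and the constant kernel $K\equiv1$. This fits one intercept per class.

**Theorem 3.6** (Upper Bound). *Let Assumption 3.1 hold with $\alpha\le1$. Conditionally on the labels of $D_p$ and $D_s$, if every class occurs in both samples, then*

$$\mathbb E\,\mathcal E_{\bar P}(\widehat q)\lesssim\frac1M\sum_m\Psi(\widehat z_m)+\frac{1+\log^2(\max_mn_m/\min_mn_m)}{s_{\min}}.$$

For fixed positive priors, the right side is $O(\Psi(1/n)+1/|D_s|)$ outside an event of exponentially small probability.

## 4 ERROR ANALYSIS

### 4.1 REDUCTION TO STANDARD CLASSIFICATION

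At stage $k<k^*$, put $r_\star:=b_\star^{-1}\sum_{m\ge2^{k+1}}r_m$ and $\rho_\star:=2^{k+1}/b_\star$. We have $\rho_\star\le1$ because $2^{k+1}\le M/2$. For unmerged labels, put $\rho_j:=1$. Given the labels, the points used at stage $k$ are independent, with average law

$$P^k(dx,\{j\}):=M_k^{-1}\,b_jr_j(x)\,\mu(dx).$$

**Proposition 4.1.** *Let Assumption 3.1 hold.*

*(a) Any estimator of the form in Eq. (6) satisfies $\mathcal E_{\bar P}(\widehat\eta)=M^{-1}\sum_kM_k\,\mathcal E_{P^k}(\widehat p_k)$.*

*(b) Stage $k$ has at most $3\cdot2^k$ labels. For each label $j$, the function $r_j$ is a known constant plus a function of $C^\alpha$ norm at most $\rho_jL$. For $0<\epsilon\le1$,*

$$\sum_jb_j\int\frac{(\rho_j\epsilon)^2}{r_j+\rho_j\epsilon}\,d\mu\lesssim2^ka(\epsilon).\tag{8}$$

The merged label contains at least half of the classes, but it costs only as much as $2^k$ of them. The reason is that its density is determined by the rarer classes.

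### 4.2 EXCESS CE RISK OF KLR IN STANDARD CLASSIFICATION

#### 4.2.1 BOUNDING THE SAMPLE ERROR

We say that $H$ has *dimension at most $R$ at sample size $s$* if some subspace $H_0$ of dimension at most $R$ satisfies $\sup_{\mathcal X}|f|^2\le\|f\|_H^2/s$ for all $f\perp H_0$.

**Theorem 4.2** (Oracle Inequality). *Let $D$ consist of $s\ge1$ independent observations with average law $P$, and let $H$ have dimension at most $R$ at sample size $s$. Then, for every $f_0\in H^J$,*

$$\mathbb E\,\mathcal E_P(p_{f_D})\le2\,\mathcal E_P(p_{f_0})+\frac{48\|f_0\|^2+192(JR+1)}s.$$

The proof combines average stability in local norms (Koren & Levy, 2015) with self-concordance (Bach, 2010). Mourtada & Gaïffas (2022) used related ideas to obtain leading constant one for an improper estimator. Allowing the constant two lets us treat KLR itself.

**Lemma 4.3.** *One may take $R=(2N+1)^d$ for $K_N$, and $R\lesssim N^d\log^d(es)$ for $G_N$.*

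#### 4.2.2 BOUNDING THE APPROXIMATION ERROR

**Proposition 4.4.** *Let $\alpha,\epsilon\in(0,1]$. Suppose that $r\ge0$, $\int r\,d\mu=1$ and $|r(x)-r(x')|\le\epsilon(N|x-x'|)^\alpha$ on $\mathcal X$. Then there is $f_0\in H$ with*

$$\mathrm{kl}(r,e^{f_0})\lesssim\frac{\epsilon^2}{r+\epsilon}\quad\text{on }\mathcal X.$$

*It satisfies $\|f_0\|_H^2\lesssim N^d$ for $K_N$, and $\|f_0\|^2_H\lesssim N^d\log^2(2N)$ for $G_N$.*

Following Wen et al. (2025), we smooth the logarithm of a version of $r$ that is bounded away from zero. This logarithm can have size $\log N$, but its large part lies at low frequencies. The weights of $K_N$ penalize those frequencies less, which removes the logarithm from the norm.

## 5 CONCLUSION AND FUTURE WORK

For many-class imbalanced data, the balanced CE risk is governed by an average of one-class rates, and a short cascade of convex KLRs attains this average. Several gaps remain. For $0<\beta\le1$ and irregular priors, our bounds may differ by a factor $\log M$. The sharp statements concern the expected risk, while the high-probability and Gaussian versions lose logarithms. The tuning uses $\alpha$, $\beta$ and $L$. Under label shift, the case $p(1)\ll p(2)$ is open. For transfer learning, we prove no lower bound.

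## A PROOFS

### A.1 PROOFS RELATED TO SECTION 4

*Proof of Proposition 4.1.* (a) The CCP of $P^k$ is $b_jr_j/\sum_{m\ge2^k}r_m$, so $\eta$ factors as in Eq. (6). Hence $\log(\eta_Y/\widehat\eta_Y)$ is the sum of the stagewise log-ratios over those $k$ with $Y\ge2^k$. Under $\bar P$, this event has probability $M_k/M$, and conditionally on it the relabeled pair has law $P^k$.

(b) The number of labels is $2^k+1$ for $k<k^*$, and $M_{k^*}\le3\cdot2^{k^*}$ at the last stage. The smoothness claim follows from $r_\star=(M-\sum_{m<2^{k+1}}r_m)/b_\star$. For every class $m$, the SVB gives

$$\int\frac{\epsilon^2}{r_m+\epsilon}\,d\mu=\epsilon^2\int_0^\infty\frac{\mu(r_m\le t)}{(t+\epsilon)^2}\,dt\le\epsilon^2\Big(1+c_\beta\int_0^1\frac{t^\beta\,dt}{(t+\epsilon)^2}\Big)\lesssim a(\epsilon).$$

By convexity, the same bound holds for the average $r_\star$. Since $\rho_\star\le1$,

$$b_\star\frac{(\rho_\star\epsilon)^2}{r_\star+\rho_\star\epsilon}\le2^{k+1}\frac{\epsilon^2}{r_\star+\epsilon}.$$

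Summing over the labels proves Eq. (8). $\square$

*Proof of Theorem 4.2.* Write $\ell(f,(x,y)):=-\log p_f(y|x)$. Let $\phi_j(x)\in H^J$ have $K(x,\cdot)$ in coordinate $j$ and zeros elsewhere, so that $\|\phi_j-\phi_l\|^2\le2$. The gradient and Hessian of $\ell$ are

$$\nabla\ell=\sum_jp_f(j|x)(\phi_j-\phi_y),\qquad\Gamma(f,x)=\frac12\sum_{j,l}p_f(j|x)p_f(l|x)(\phi_j-\phi_l)^{\otimes2}.$$

Thus $\|\nabla\ell\|\le\sqrt2$ and $0\preceq\Gamma\preceq I$. In particular, $\|f_D\|\le\sqrt2s/48$, so all expectations below are finite.

Let $D=(Z_i)_{i\le s}$ with $Z_i=(X_i,Y_i)$. Let $D^i$ be $D$ with $Z_i$ replaced by an independent copy $Z_i'$. Write $F_D$ for the objective in Eq. (4), and put $f:=f_D$, $f^i:=f_{D^i}$ and $\Sigma:=48I+\sum_i\Gamma(f,X_i)$. Define

$$V_D(x,y):=\sum_jp_f(j|x)\|\phi_j(x)-\phi_y(x)\|^2_{\Sigma^{-1}},$$

$$W_D(x):=\sum_yp_f(y|x)V_D(x,y)=2\operatorname{tr}\big(\Sigma^{-1}\Gamma(f,x)\big).$$

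Jensen's inequality and $\Sigma\succeq48I$ give $\|\nabla\ell(f,z)\|^2_{\Sigma^{-1}}\le V_D(z)\le1/24$.

*Step 1: Stability.* We have $\nabla F_{D^i}(f)=\nabla\ell(f,Z_i')-\nabla\ell(f,Z_i)$. Strong convexity therefore gives $\|f-f^i\|\le2\sqrt2/48$. Along the segment from $f$ to $f^i$, every probability changes by a factor at most $e^{1/12}$, and every $\Gamma(\cdot,x)$ by a factor at most $e^{1/6}$. Also, $\Sigma-I\preceq\nabla^2F_{D^i}(f)\preceq\Sigma+I$. Hence $\Sigma/2\preceq\nabla^2F_{D^i}\preceq2\Sigma$ on the whole segment. Since $\nabla F_{D^i}(f^i)=0$, we obtain

$$\|f-f^i\|_\Sigma\le2\|\nabla F_{D^i}(f)\|_{\Sigma^{-1}},\qquad V_{D^i}\le4V_D,\qquad W_D\le4W_{D^i}.$$

By convexity of $\ell$,

$$\ell(f,Z_i')-\ell(f^i,Z_i')\le\langle\nabla\ell(f,Z_i'),f-f^i\rangle\le2V_D(Z_i')+2\sqrt{V_D(Z_i')V_D(Z_i)}.$$

Exchanging $Z_i$ and $Z_i'$ shows that $\mathbb E\ell(f^i,Z_i')=\mathbb E\ell(f,Z_i)$ and $\mathbb EV_D(Z_i)=\mathbb EV_{D^i}(Z_i')\le4\mathbb EV_D(Z_i')$. Apply Cauchy–Schwarz and average over $i$. With $\mathcal R_P$ and $\mathcal R_D$ denoting the population and empirical CE risks, this gives

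$$\mathbb E[\mathcal R_P(f)-\mathcal R_D(f)]\le6\,\mathbb E\int V_D\,dP.\tag{9}$$

*Step 2: Change of measure.* We have $p(y|x)\le2p_f(y|x)+2\big(\sqrt{p(y|x)}-\sqrt{p_f(y|x)}\big)^2$. Together with Eq. (1) and $V_D\le1/24$, this yields

$$\int V_D\,dP\le2\int W_D\,dP_X+\frac1{12}\mathcal E_P(p_f).\tag{10}$$

*Step 3: The trace.* A second exchange gives

$$\mathbb E\int W_D\,dP_X=\frac1s\sum_i\mathbb EW_D(X_i')\le\frac4s\sum_i\mathbb EW_D(X_i)=\frac8s\,\mathbb E\operatorname{tr}(I-48\Sigma^{-1}).$$

The positive operator $I-48\Sigma^{-1}$ is bounded by $I$, so its trace over $H_0^J$ is at most $JR$. It is also bounded by $\frac1{48}\sum_i\Gamma(f,X_i)$. The projection of $K(x,\cdot)$ onto $H_0^\perp$ has squared norm at most $1/s$, so the trace over the complement of $H_0^J$ is at most $1$.

With Eq. (10), the right side of Eq. (9) is therefore at most $96(JR+1)/s+\frac12\mathbb E\mathcal E_P(p_f)$. Finally, $\mathbb E\mathcal R_D(f)\le\mathcal R_P(f_0)+24\|f_0\|^2/s$ by Eq. (4). Subtract the Bayes risk and rearrange. $\square$

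*Proof of Lemma 4.3.* For $K_N$, take $H_0=H$. For $G_N$ and a unit vector $u$, the reproducing property gives

$$|\partial_u^jf|^2\le\|f\|_H^2N^{2j}(2j)!/j!\le\|f\|_H^2(2N)^{2j}j!.$$

Cover the cube by $O(N^d)$ balls of radius $1/(4N)$. If all derivatives of order below $j$ vanish at their centers, Taylor's formula gives $|f|\le2^{-j}\|f\|_H$ on the cube. These are $O(N^dj^d)$ continuous linear conditions. Take $j=\lceil\log_2(2s)\rceil$. $\square$

*Proof of Proposition 4.4.* Extend $r$ to the cube by $\inf_{x'\in\mathcal X}\{r(x')+\epsilon(N|x-x'|)^\alpha\}$. Then extend it to $\mathbb R^d$ by even reflection with period $2$ in each variable. Both steps preserve nonnegativity and the Hölder bound. Since $\int r\,d\mu=1$, there is a point $x^*$ in the cube with $r(x^*)=1$.

Put $u:=r+\epsilon$, $g:=\log u$ and $\omega:=(N|x-x'|)^\alpha$. Then $|u(x)-u(x')|\le\epsilon\omega$ and $u(x)\le(1+\omega)u(x')$. Consequently,

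$$|g(x)-g(x')|\le\log(1+\omega)\qquad\text{and}\qquad|g(x)-g(x')|\le\frac{\epsilon\,\omega(1+\omega)}{u(x)}.\tag{11}$$

Taking $x=x^*$ gives $\|g\|_\infty\lesssim\log(2N)\wedge\epsilon N^2$.

It suffices to find $f_0$ with the stated norm and $|f_0-g|\lesssim\epsilon/u$ on the cube. Indeed, $\epsilon/u\le1$ then implies $e^{f_0}\asymp u$ and $|e^{f_0}-r|\lesssim\epsilon$, and Eq. (1) applies.

*The kernel $K_N$.* Let $\mathcal J_l$ be the product Jackson kernel of period $2$. It is a trigonometric polynomial of degree at most $l$ in each variable, and a probability density on $[-1,1]^d$ with second moment $O(l^{-2})$. Put $f_0:=\mathcal J_N*g$. The second bound in Eq. (11) and $\alpha\le1$ give $|f_0-g|\lesssim\epsilon/u$.

Let $g_\nu$ be the Fourier coefficients of $g$. Parseval's identity, the first bound in Eq. (11) and Jensen's inequality give, for $1\le l\le N$,

$$\sum_{|\nu|_\infty>l}|g_\nu|^2\le\|g-\mathcal J_l*g\|_\infty^2\lesssim\log^2(2N/l).$$

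The coefficients of $f_0$ are bounded in modulus by those of $g$. Summation by parts yields

$$\|f_0\|_H^2\le Z_N\sum_{|\nu|_\infty\le N}(1+|\nu|_\infty)^{1/2}|g_\nu|^2\lesssim N^{d-1/2}\Big(\|g\|_\infty^2+\sum_{l=1}^N\frac{\log^2(2N/l)}{\sqrt l}\Big)\lesssim N^d.$$

*The kernel $G_N$.* Let $\varphi$ be the density of $\mathcal N(0,I/(4N^2))$, and put $f_0:=\varphi*(g\mathbf 1_{[-1,2]^d})$. Since $G_N(x,x')=(\pi/N^2)^{d/2}\langle\varphi(x-\cdot),\varphi(x'-\cdot)\rangle_{L_2}$, we have $\|f_0\|_H^2\lesssim N^d\|g\|_\infty^2$. As above, $|\varphi*g-g|\lesssim\epsilon/u$. On the cube, $u\lesssim N$, and the Gaussian tail bound gives $|f_0-\varphi*g|\lesssim N^{-3}\|g\|_\infty\lesssim\epsilon/N\lesssim\epsilon/u$. $\square$

### A.2 PROOFS RELATED TO SECTION 3

#### A.2.1 PROOFS RELATED TO SECTION 3.1

*Proof of Theorem 3.2.* (i) Condition on the labels. We first show that

$$M_k\,\mathbb E\,\mathcal E_{P^k}(\widehat p_k)\lesssim2^k\Psi(\widehat z_{2^k}).\tag{12}$$

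Suppose that $n_{2^k}\ge1$. Since $L\le\epsilon_kN_k^\alpha$, Proposition 4.4 applies to each $r_j$ with $\epsilon=\rho_j\epsilon_k$ and $N=N_k$. Collect the resulting functions in $f_0$. Then $\|f_0\|^2\lesssim2^kN_k^d$, and Eqs. (2) and (8) give

$$M_k\,\mathcal E_{P^k}(p_{f_0})\le\sum_jb_j\int\mathrm{kl}(r_j,e^{f_{0,j}})\,d\mu\lesssim2^ka(\epsilon_k).$$

Apply Theorem 4.2 and Lemma 4.3 with $s=M_kn_{2^k}$. The left side of Eq. (12) is then $\lesssim2^k(a(\epsilon_k)+N_k^d/n_{2^k})$. Since $N_k\le2(L/\epsilon_k)^{1/\alpha}$, Eq. (5) gives Eq. (12).

If $n_{2^k}=0$, the fitted function is zero. Using Eq. (2), $r_m\le L$ and $r_\star\le M/b_\star\le1+\rho_\star$, we get

$$M_k\,\mathcal E_{P^k}(\widehat p_k)\le\sum_jb_j\int r_j\log r_j\,d\mu\le3\cdot2^k\log L+2^{k+1}\lesssim2^k\Psi(L^{d/\alpha}).$$

This is Eq. (12) again.

The sequence $\Psi(\widehat z_m)$ is nonincreasing, so $\sum_k2^k\Psi(\widehat z_{2^k})\le2\sum_m\Psi(\widehat z_m)$. Proposition 4.1(a) now gives the conditional bound. That bound does not depend on the ordering of the classes. In the original labeling, $\mathbb E(n_m+1)^{-1}\le(np(m))^{-1}$, and concavity of $\Psi$ gives the unconditional bound.

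(ii) We use the usual median amplification. By (i), the $t$ independent outputs $\widehat\eta^{(i)}$ have expected excess risk at most some $\Phi\lesssim M^{-1}\sum_m\Psi(tz_m)$. Call an output good if its excess risk is at most $8\Phi$. By the inequalities of Markov and Hoeffding, at least $3t/4$ outputs are good with probability at least $1-e^{-t/32}$.

The map $v\mapsto\mathrm{kl}(\eta_m(x),v)$ decreases up to $\eta_m(x)$ and increases afterwards. Hence at least $t/2$ outputs give it a value no smaller than the median does. On the event above, at least $t/4$ of these outputs are good. Therefore

$$\mathrm{kl}\big(\eta_m,\operatorname{med}_i\widehat\eta_m^{(i)}\big)\le\frac4t\sum_{i\text{ good}}\mathrm{kl}\big(\eta_m,\widehat\eta_m^{(i)}\big).$$

By Eq. (2), the normalized median has excess risk at most $32\Phi$.

(iii) We have $\epsilon_k\ge1/(n+1)$ and $M_kn_{2^k}\le n$. Thus both $R$ and $\|f_{0,j}\|_H^2$ are $\lesssim N_k^d\log^{d\vee2}(enL)$. The rest of the argument is unchanged.

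(iv) We use two known facts.

- The $C^\alpha$ ball of radius $L$ has a uniform $\epsilon$-net of log-cardinality $\lesssim(L/\epsilon)^{d/\alpha}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1).
- For a finite family $\mathcal G$ of CCPs and $s\ge0$ i.i.d. observations from $P$, the progressive mixture rule has expected excess risk at most $\min_{g\in\mathcal G}\mathcal E_P(g)+\log|\mathcal G|/(s+1)$ (Yang & Barron, 1999; Catoni, 2004).

Order the classes by their prior probabilities. At stage $k$, keep each point with label $m\ge2^k$ independently with probability $p(2^k)/p(m)$. Given its size $s\sim\mathrm{Bin}(n,M_kp(2^k))$, the retained and relabeled sample is i.i.d. from $P^k$.

Let $\epsilon:=\epsilon(z_{2^k})$. For each label $j$, take a $\rho_j\epsilon$-net of the set described in Proposition 4.1(b). Let $\mathcal G$ consist of the CCPs proportional to $b_j(g_j\vee0+2\rho_j\epsilon)$, with each $g_j$ in its net. Then $\log|\mathcal G|\lesssim2^k(L/\epsilon)^{d/\alpha}$. For one member of $\mathcal G$, each bracket lies in $[r_j+\rho_j\epsilon,\ r_j+3\rho_j\epsilon]$. By Eqs. (1), (2) and (8), this member has $M_k\mathcal E_{P^k}\lesssim2^ka(\epsilon)$.

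Since $\mathbb E(s+1)^{-1}\le(nM_kp(2^k))^{-1}$, the progressive mixture satisfies Eq. (12) with $z_{2^k}$ in place of $\widehat z_{2^k}$. Sum over the stages as in (i). $\square$

The lower bounds use Assouad's lemma in the following form. Index the distributions by $\sigma\in\{0,1\}^E$, and let $\sigma^e$ be $\sigma$ with bit $e$ flipped. Suppose that the loss is at least $\sum_e\ell_e(\sigma,\widehat q)$, where $\ell_e\ge0$ and $\ell_e(\sigma,\cdot)+\ell_e(\sigma^e,\cdot)\ge\Delta_e$. If neighboring data laws have KL divergence at most $1/2$, then the maximal risk is at least $\frac14\sum_e\Delta_e$. This follows by averaging over $\sigma$ and applying Pinsker's inequality to each pair.

*Proof of Theorem 3.3.* The second inequality follows by summing $\Psi(z_m)\le M\underline\Phi_n/m$. We prove the first.

*Construction.* Let $A:=[0,1/2]^d$ and $A':=[3/4,1]^d$, and let $\lambda$ be the uniform law on $A'$. Fix $1\le j\le M/2$ and put $I:=\{1,3,\dots,2j-1\}$. Let $c_1>0$ be a small constant. For $m\in I$, define $\epsilon_m$, $u_m$ and a common weight $h$ as follows.

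| | $\epsilon_m$ | $u_m(x)$ | $h(x)$ |
|---|---|---|---|
| $\beta=0$ | $\epsilon(c_1z_m)$ | $\epsilon_m$ | $1$ |
| $0<\beta<1$ | $\epsilon(c_1z_{2j-1})$ | $\epsilon_m$ | $\epsilon_m^\beta$ |
| $\beta=1$ | $\epsilon(c_1z_{2j-1})$ | $\epsilon_m^{1/2+x_1}$ | $u_m(x)\log(1/\epsilon_m)$ |
| $\beta>1$ | $\epsilon(c_1z_m)$ | $1/2$ | $1$ |

Take $c_1$ so small that $\epsilon_m\le1/4$. In every case, $\epsilon_m\le u_m\le1/2$ and $h\le1$ on $A$. The ratio $\omega_m:=h/u_m$ is constant, and

$$\omega_m\epsilon_m^2\asymp a(\epsilon_m),\qquad a(\epsilon_m)\epsilon_m^{d/\alpha}\le c_1z_m,\qquad\int_{A\cap\{u_m\le t\}}h\,dx\le t^\beta\quad(t<1/2).\tag{13}$$

For $\beta=1$, the last bound uses $h=-\partial_1u_m$.

Divide $A$ into $T_m^d$ equal cubes $C$, where $T_m:=\lceil(L/(L_0\epsilon_m))^{1/\alpha}\rceil$. Fix a nonzero smooth bump with values in $[0,1]$, supported inside the open unit cube, and let $\varphi_C$ be its copy rescaled to $C$. Put $v_m:=u_m+\epsilon_m\sum_C\sigma_{m,C}\varphi_C$ for $m\in I$, and $v_m:=1$ otherwise. Define

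$$P_m:=v_mh\mathbf 1_A\,dx+t_m\lambda,\qquad t_m:=1-\int_Av_mh\,dx\in[1/2,1].$$

Bars denote averages over $m$, so that $\bar v,\bar t\in[1/2,1]$. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $A$ and to $0$ on $A'$. A version of $r_m$ on the whole cube is

$$r_m=\chi\,v_m/\bar v+(1-\chi)\,t_m/\bar t.\tag{14}$$

*Verification of the Hölder Smoothness.* Dilate the cube by $(L/L_0)^{1/\alpha}\ge1$. The bumps then have height at most $\epsilon_m$ and width $\asymp\epsilon_m^{1/\alpha}$. For $\beta=1$, the derivatives of $u_m$ of order $l$ are at most $\sqrt{\epsilon_m}\log^l(1/\epsilon_m)=O(1)$. Thus $v_m$, $\bar v$, $\chi$ and hence $r_m$ have $C^\alpha$ norms at most some $C_1(\alpha,d)$ on the dilated cube. Undoing the dilation multiplies the norm by at most $L/L_0$. Choose $L_0:=C_1$.

*Verification of the SVB.* For $m\in I$, we have $u_m\le r_m\le4u_m$ on $A$. In all other cases, $r_m\ge1/2$ on the support of $\mu$. Since $d\mu\le h\,dx$ on $A$, Eq. (13) gives the SVB for $t<1/4$. For larger $t$, it holds because $c_\beta\ge4^\beta$.

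*Separation.* By Eq. (1) and $d\mu\ge\frac12h\,dx$ on $A$, we may take

$$\ell_{m,C}:=\frac1{2M}\int_C\Big(\sqrt{r_m}-\sqrt{M\widehat q(m|x)}\Big)^2h\,dx.$$

On $A$ we have $r_m=Mv_m/(v_m+S)$, where $S:=\sum_{l\ne m}v_l\ge M/2$ and $v_m+S\le M$. The derivative with respect to $v_m$ is therefore at least $1/2$. Flipping $\sigma_{m,C}$ changes $r_m$ by at least $\epsilon_m\varphi_C/2$, and $\sqrt{r_m}$ by at least $\epsilon_m\varphi_C/(8\sqrt{u_m})$. Hence we may take $\Delta_{m,C}=\omega_m\epsilon_m^2\int\varphi_C^2\,dx/(256M)$.

*Divergence.* A flip changes only $P_m$. By Cauchy–Schwarz, $(\int\varphi_Ch)^2\le\frac14\omega_m\int\varphi_C^2$. Bounding KL by $\chi^2$, the divergence between the data laws is at most

$$np(m)\,\epsilon_m^2\Big[\omega_m\int\varphi_C^2+2\Big(\int\varphi_Ch\Big)^2\Big]\lesssim np(m)\,a(\epsilon_m)\,T_m^{-d}\le c_1L_0^{d/\alpha}.$$

This is at most $1/2$ for small $c_1$. For deterministic class sizes, replace $np(m)$ by $n_m$.

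Assouad's lemma bounds the risk below by a constant times $M^{-1}\sum_{m\in I}a(\epsilon_m)$. By Eq. (5), $a(\epsilon(c_1z))\ge c_1\Psi(z)/2$ for $z\le1$. If $\beta=0$ or $\beta>1$, take $j=\lfloor M/2\rfloor$, for which $\sum_{m\in I}\Psi(z_m)\ge\frac13\sum_m\Psi(z_m)$. Otherwise, let $m$ attain the maximum in $\underline\Phi_n$ and take $j=1\vee\lfloor m/2\rfloor$. Then $j\ge m/3$ and $2j-1\le m$. $\square$

#### A.2.2 PROOFS RELATED TO SECTION 3.2

*Proof of Theorem 3.4.* Condition on $\widehat\eta$ and on the labels of $D_p'$. Put $\mathcal E_0:=\mathcal E_{\bar P}(\widehat\eta)$ and $g_v^*:=\sum_mv_m\eta_m$, so that $dQ_X=g_w^*\,d\mu$. For $v\in[1/B,B]^M$, Pinsker's inequality gives $\|g_v-g_v^*\|_{L_2(\mu)}^2\le2B^2\mathcal E_0$. Define

$$C(v):=\int g_v^2\,d\mu-2\int g_v\,dQ_X=\|g_v-g_w^*\|^2_{L_2(\mu)}-\|g_w^*\|^2_{L_2(\mu)}.$$

By Eq. (7),

$$C(v)-C(w)\ge\frac\kappa{2M}|v-w|^2-4B^2\mathcal E_0.$$

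Let $e_0$ be the number of classes with $n_m'=0$. Then $0\le C-\mathbb E\widehat C\le B^2e_0/M$. Put $U:=\mathbb E\widehat C-\widehat C$. Since $\widehat C(\widehat w)\le\widehat C(w)$,

$$\frac\kappa{4M}|\widehat w-w|^2\le4B^2\mathcal E_0+\frac{B^2e_0}M+\sup_v\Big\{U(v)-U(w)-\frac\kappa{4M}|v-w|^2\Big\}.$$

Each summand in Eq. (3) is a $2Bc_i$-Lipschitz function of $g_v(X_i)$, where $c_i=1/(Mn'_{Y_i})$ or $c_i=1/n_q$. Symmetrize with independent signs $\varsigma_i$ and apply the contraction principle, which remains valid with a deterministic offset (Meir & Zhang, 2003). With $\xi:=4B\sum_i\varsigma_ic_i\widehat\eta(X_i)$, the expected supremum is at most

$$\mathbb E\sup_v\Big\{\langle v-w,\xi\rangle-\frac\kappa{4M}|v-w|^2\Big\}\le\frac M\kappa\,\mathbb E|\xi|^2\le\frac{16B^2M}\kappa\sum_ic_i^2.$$

Writing $\delta:=\widehat w-w$, we obtain

$$\frac{\mathbb E|\delta|^2}M\lesssim\mathcal E_0+\frac1M\sum_m\frac1{n_m'+1}+\frac M{n_q}.\tag{15}$$

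Next, use the identity

$$\mathrm{kl}(w_m\eta_m,\widehat w_m\widehat\eta_m)=w_m\mathrm{kl}(\eta_m,\widehat\eta_m)+\eta_m\mathrm{kl}(w_m,\widehat w_m)+\delta_m(\widehat\eta_m-\eta_m).$$

With $y:=\sqrt{\widehat\eta_m}-\sqrt{\eta_m}$, the last term equals $\delta_m(y^2+2\sqrt{\eta_m}\,y)\le(B+1)y^2+\delta_m^2\eta_m$. Since $\int\eta_m\,d\mu=1/M$, Eqs. (1) and (2) give

$$\mathcal E_Q(\widehat q)\le(2B+1)\mathcal E_0+(B+1)|\delta|^2/M.$$

Insert Eq. (15) and remove the conditioning, using Theorem 3.2(i) and $\mathbb E(n_m'+1)^{-1}\lesssim1/(np(m))\le\Psi(z_m)$. $\square$

*Proof of Theorem 3.5.* For the first term, let $q$ be uniform. Use the construction of Theorem 3.3 with $L/2$ in place of $L$ in the definition of $T_m$, and make three changes.

1. In the table, increase each index of $z$ by one.
2. For $m\in I$, set $v_{m+1}:=1-\epsilon_m\sum_C\sigma_{m,C}\varphi_C$.
3. Choose points $x^1,\dots,x^M$ and smooth bumps $0\le\zeta_l\le1$ of width $\asymp M^{-1/d}$, with disjoint supports in $A'$ and $\zeta_l(x^l)=1$. Let $\lambda$ be uniform on these points, and set
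$$P_m:=v_mh\mathbf 1_A\,dx+\tfrac14\delta_{x^m}+(t_m-\tfrac14)\lambda.$$

Now $\mu=Q_X$ does not depend on $\sigma$, so the unlabeled sample contributes no divergence. Eq. (14) acquires the extra term $(M\zeta_m-\sum_l\zeta_l)/(4\bar t)$. Its $C^\alpha$ norm is $\lesssim M^{1+\alpha/d}$, hence at most $L/2$ for large $L_1$. The SVB persists, because $r_m\ge1/4$ at the points $x^l$, and also on $A$ for $m\notin I$.

To verify Eq. (7), fix $v\in\mathbb R^M$. Put $c(v):=M^{-1}\sum_m(t_m-\frac14)v_m$ and $y:=v/4+c(v)\mathbf 1$. Then $\mu(\{x^l\})=\bar t/M$ and $g_v^*(x^l)=y_l/\bar t$, so $\int(g_v^*)^2d\mu\ge|y|^2/M$. Moreover, $c(y)=\bar t\,c(v)$ and $|c(y)\mathbf 1|\le\frac34|y|$. Hence $|v|\le4(1+\frac32)|y|=10|y|$, which proves Eq. (7) with $\kappa=1/100$.

A flip of $\sigma_{m,C}$ changes $r_m$ on $C$ by at least $\epsilon_m\varphi_C$. It affects only $P_m$ and $P_{m+1}$. Since $v_{m+1}\ge u_m$, the previous calculation bounds the divergence by a constant times $np(m+1)a(\epsilon_m)T_m^{-d}\lesssim c_1$. Assouad's lemma gives a constant times $M^{-1}\sum_{i\le M/2}\Psi(z_{2i})$ if $\beta=0$ or $\beta>1$, and a constant times $\max_{j\le M/2}(j/M)\Psi(z_{2j})$ otherwise. In either case, this quantity is at least $\underline\Phi_n'/3$.

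For the second term, take $I=\emptyset$ and $h=1$ in the same construction. On $A$, we then have $q(m|x)=q(m)$ and $dQ_X=dx$. For $i\le M/2$, let one bit choose the sign in

$$q(2i-1)=\frac{1\pm\tau}M,\qquad q(2i)=\frac{1\mp\tau}M,\qquad\tau^2:=\frac M{32n_q}.$$

If $M$ is odd, let $q(M)=1/M$. Even if the target labels were observed, a flip would have divergence at most $16n_q\tau^2/M=1/2$. The losses $\ell_i:=\int_A\big(\sqrt{q(2i)}-\sqrt{\widehat q(2i|x)}\big)^2dx$ satisfy $\Delta_i\gtrsim\tau^2/M$. Assouad's lemma gives a risk $\gtrsim\tau^2\asymp M/n_q$. The larger of the two lower bounds is at least half of their sum. $\square$

#### A.2.3 PROOFS RELATED TO SECTION 3.3

*Proof of Theorem 3.6.* Condition on $D_p$ as well. The $Ms_{\min}$ selected auxiliary points are independent with average law $\bar P$, and the constant kernel has $R=1$. The constants $f_{0,m}:=\log(\max_ln_l/n_m)$ give $p_{f_0}=\widehat\eta$. Theorem 4.2 yields

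$$\mathbb E\,\mathcal E_{\bar P}(\widehat q)\le2\,\mathcal E_{\bar P}(\widehat\eta)+\frac{48M\log^2(\max_mn_m/\min_mn_m)+192(M+1)}{Ms_{\min}}.$$

Average over the features of $D_p$ and apply Theorem 3.2(i). $\square$
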